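# Sharp error constants for variational inequalities on weakly compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Let Ω be a weakly compact convex subset of a Banach space, and let T be a multivalued mapping from Ω into the dual unit ball with nonempty convex values and weak × weak-star closed graph. The associated variational inequality may have no solution, and we determine how large the unavoidable error can be. The infimum of the gap function is at most half the Kuratowski measure of noncompactness of Ω, and at most $1/e$ times its diameter. It is at most $0.4639\ldots$ on the unit ball of a reflexive space, and at most $\sqrt{2/27}$ times the Hausdorff measure of noncompactness of Ω in a Hilbert space. None of these four constants can be lowered. We also find the exact constant, and an extremal mapping, for the unit ball of $\ell_p$, $1<p<\infty$. For the unit ball of an infinite dimensional Hilbert space the constant is $\frac12e^{-3/2}$.

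**Keywords** Generalized variational inequalities · Gap function · Weak continuity · Measures of noncompactness · Best constants

## 1 Introduction

In what follows, $X$ is a real Banach space with dual $X^*$, and $\Omega\subset X$ is nonempty, convex and weakly compact. We write $\Omega_w$ for Ω with the weak topology and $X_s^*$ for $X^*$ with the weak-star topology. A multivalued mapping $T$ from Ω into $X^*$, with graph $\mathcal G_T$, is called *admissible* if its values are nonempty and convex, $\mathcal G_T$ is closed in $\Omega_w\times X_s^*$, and

$$\|T\|=\sup\{\|y\|:(x,y)\in\mathcal G_T\}<\infty .$$

For instance, every continuous mapping from $\Omega_w$ into $X_s^*$ is admissible.

The problem GVI$(T,\Omega)$ asks for $(x,y)\in\mathcal G_T$ with $\langle y,u-x\rangle\ge0$ for all $u\in\Omega$. The least error with which this can be achieved is measured by

$$\operatorname{gap}(T,\Omega)=\inf_{(x,y)\in\mathcal G_T}\ \max_{u\in\Omega}\,\langle y,x-u\rangle .$$

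In finite dimensions the problem is solvable for continuous mappings, by the theorem of Hartman and Stampacchia [9]. On weakly compact sets, Bianchi, Hadjisavvas and Schaible [2] obtained solutions in reflexive spaces under regular complete continuity, and Chiang [3] relaxed this assumption to the (WSC) condition. For mappings with nonempty values, admissibility is equivalent to conditions (i)–(iii) of [3, Theorem 3.2]. That theorem gives a solution under one further condition:

$$\liminf_{n\to\infty}\langle y_n,x-x_n\rangle\le0\quad\text{whenever }(x_n,y_n)\in\mathcal G_T\text{ and }x_n\to x\text{ weakly}.\tag{1}$$

Condition (1) cannot simply be deleted. Frasca and Villani [6] found a continuous affine operator whose variational inequality on a Hilbert ball has no solution. Ernst and Théra [4] showed that a bounded linear operator on a Hilbert space gives solvable problems, for all right-hand sides and all bounded closed convex sets, only if it is pseudomonotone in the sense of Brezis.

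We ask how much of the conclusion survives without (1): *how large can* $\operatorname{gap}(T,\Omega)$ *be for an admissible mapping?* This is a counterpart of Goebel's minimal displacement problem [8] for fixed points. We know of no earlier treatment of it, and it turns out to have exact answers.

In Sect. 2 we connect the question with convex subsets of $\mathbb R^n$ that are stable under stopping the sequence of coordinates. Every admissible mapping on a separable space produces such a set, and every such set is realized by a mapping on a Hilbert space. In Sect. 3 we deduce four bounds for the gap, each with the best constant over the class of sets for which it is stated. We then compute the exact constant for the unit ball of $\ell_p$, $1<p<\infty$, and for its positive part.

## 2 The stopping condition

We first fix some notation. Put $h(z)=\max_{u\in\Omega}\langle z,u\rangle$ for $z\in X^*$, so that

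$$\max_{u\in\Omega}\langle y,x-u\rangle=h(z)-\langle z,x\rangle\qquad\text{for }z=-y.$$

The Kuratowski measure $\alpha(\Omega)$ is the infimum of all $d$ such that finitely many sets of diameter at most $d$ cover Ω. The Hausdorff measure $\chi(\Omega)$ is the infimum of all $d$ such that finitely many balls of $X$ of radius $d$ cover Ω. A single valued mapping is called *doubly continuous* if it is both weak-to-weak-star and norm-to-norm continuous. Finally, $\kappa=0.4639\ldots$ denotes the unique root in $(0,1)$ of

$$2\ln(1/\kappa)=2-\kappa .$$

We use the Fan–Glicksberg theorem [5,7]: a multivalued mapping of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

For $c\in\mathbb R^n$ and $1\le j\le n$, let

$$\sigma_jc=(c_1,\dots,c_{j-1},c_j,c_j,\dots,c_j).$$

A nonempty compact convex set $C\subset\mathbb R^n$ is *stable* if it satisfies the stopping condition $\sigma_jC\subset C$ for all $j$. For such a set, let $r_k=\max_{c\in C}c_k$ and

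$$\rho(C)=\max_{\pi}\Big(\sum_k\pi_kr_k-\max_{c\in C}\sum_k\pi_kc_k\Big),$$

where π runs over the probability vectors in $\mathbb R^n$. Stability gives $r_1\le\dots\le r_n$. Moreover, each $c\in C$ satisfies $r_k-c_k\ge\rho(C)$ for some $k$.

**Theorem 2.1** *Let $C\subset\mathbb R^n$ be stable.*

(a) *If $|c_k-c_j|\le D$ for all $c\in C$ and all $j,k$, then $\rho(C)\le D/2$.*

(b) *If $C\subset I^n$ for an interval $I$ of length $D$, then $\rho(C)\le D/e$.*

(c) *If $C=-C\subset[-D,D]^n$, then $\rho(C)\le\kappa D$.*

*Proof* Fix π, and put $H=\max_{c\in C}\sum_k\pi_kc_k$ and $\phi_j=\sum_{k\ge j}\pi_k$. If $g$ is nonincreasing on $(0,1]$ and $r_j\le g(\phi_j)$ whenever $\phi_j>0$, then $\sum_j\pi_jr_j\le\int_0^1g$. To find such a $g$, fix $j$ with $\phi_j>0$ and choose $c\in C$ with $c_j=r_j$ and $c=\sigma_jc$.

In case (a) we have $H\ge r_j-D(1-\phi_j)$. So $g(s)=H+D(1-s)$ will do, and $\int_0^1g=H+D/2$.

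In case (b) we may translate $C$ by a constant vector and assume $I=[0,D]$. Then $H\ge\phi_jr_j$. For $g(s)=\min\{D,H/s\}$ we get

$$\int_0^1g\le\frac De+\int_{1/e}^1\frac Hs\,ds=\frac De+H.$$

In case (c), put $m_i=\sum_k\pi_k(\sigma_ic)_k$. Then $|m_i|\le H$, $m_1=c_1$ and $m_i-m_{i-1}=\phi_i(c_i-c_{i-1})$. Summation by parts gives

$$r_j=\frac{m_j}{\phi_j}-\sum_{i<j}\Big(\frac1{\phi_{i+1}}-\frac1{\phi_i}\Big)m_i\le H\Big(\frac2{\phi_j}-1\Big).$$

For $g(s)=\min\{D,H(2/s-1)\}$ we get

$$\int_0^1g\le\kappa D+2H\ln(1/\kappa)-H(1-\kappa)=\kappa D+H.\tag{2}$$

The proof is complete. □

*Remark 2.1* The calculation in (b) is familiar in other settings. It is behind the constant $1/e$ in the stop rule inequalities of Hill and Kertz [10] and in the minimax regret pricing problem of Bergemann and Schlag [1]. The stopping condition is related in spirit to the monotone bases that occur in the asymptotic structure of Banach spaces [12].

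The next theorem extracts an almost stable set from an admissible mapping. It requires no basis or approximation property.

**Theorem 2.2** *Let $X$ be separable, and let $T$ be admissible on Ω with $\|T\|\le1$. Let $\varepsilon>0$, a finite set $F\subset X$ and a finite partition of Ω into cells be given. Then there are $z_1,\dots,z_n$ in the closed unit ball of $X^*$ and a probability vector π with positive entries such that, for $\bar z=\sum_k\pi_kz_k$ and $\Lambda u=(\langle z_k,u\rangle)_{k=1}^n$, the following hold.*

(i) $\operatorname{gap}(T,\Omega)\le\sum_k\pi_kh(z_k)-h(\bar z)+\varepsilon$.

(ii) *For all $u\in\Omega$ and all $j$, some $u'$ in the cell of $u$ satisfies $\|\Lambda u'-\sigma_j\Lambda u\|_\infty\le\varepsilon$.*

(iii) $|\langle z_k-z_j,v\rangle|\le\varepsilon$ *for all $v\in F$ and all $j,k$.*

(iv) *If $X$ is a Hilbert space, then $|\langle z_k-z_j,z_j\rangle|\le\varepsilon$ for $j\le k$.*

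*Proof* Put $\eta=\varepsilon/4$, and let $L$ be the closed unit ball of $X^*$ with the weak-star topology. The compact space $K=\Omega_w\times L$ is metrizable; let $d$ be a compatible metric. The set $G=\{(x,z):-z\in T(x)\}$ is closed in $K$.

The space $C(\Omega_w)$ is separable. Hence there are $f_1,f_2,\dots\in L$ such that each $z\in L$ has an index $m(z)$ with $|z-f_{m(z)}|\le\eta$ on Ω. If $X$ is a Hilbert space, we also require $\|z-f_{m(z)}\|\le\eta$.

For each $m$, choose a finite set $E_m\subset\Omega$ with the following property: for every $u\in\Omega$, some $u'\in E_m$ in the cell of $u$ satisfies $|\langle f_i,u-u'\rangle|\le\eta$ for all $i\le m$. This is possible because bounded subsets of $\mathbb R^m$ are totally bounded. Let $F_m=E_m\cup F$, with $f_m$ added in the Hilbert case. By uniform continuity, there are $\delta_1\ge\delta_2\ge\dots>0$ such that $d((x,z),(x',z'))<2\delta_m$ implies

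$$|\langle f_m,x-x'\rangle|\le\eta\quad\text{and}\quad|\langle z-z',v\rangle|\le\eta\ \text{ for all }v\in F_m.\tag{3}$$

Cover $G$ by finitely many open balls with centres $\xi_i=(x_i,z_i)\in G$ and radii $\delta_{m_i}$, where $m_i=m(z_i)$. Number them so that $m_1\le m_2\le\cdots$. For $\xi\in K$, put

$$\psi_i(\xi)=\big(\delta_{m_i}-d(\xi,\xi_i)\big)^+,\qquad A(\xi)=\sum_i\psi_i(\xi)z_i .$$

The function $(\xi,u)\mapsto\langle A(\xi),u\rangle$ is continuous on $K\times\Omega_w$. Therefore

$$\xi=(x,z)\longmapsto\{u\in\Omega:\langle A(\xi),u\rangle=h(A(\xi))\}\times(-T(x))$$

has closed graph and nonempty convex values. Let $\hat\xi=(\hat x,\hat z)$ be a fixed point. Since $\hat\xi\in G$, some $\psi_i(\hat\xi)$ is positive. Keep only the indices with $\psi_i(\hat\xi)>0$, renumber them $1,\dots,n$ in the same order, and take $\pi_i$ proportional to $\psi_i(\hat\xi)$. Then

$$\langle\bar z,\hat x\rangle=h(\bar z),\qquad d(\xi_j,\hat\xi)<\delta_{m_j},\qquad d(\xi_j,\xi_k)<2\delta_{m_j}\quad(j\le k).$$

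By (3), $|\langle z_j,x_j-\hat x\rangle|\le3\eta$. Thus

$$\operatorname{gap}(T,\Omega)\le h(z_j)-\langle z_j,\hat x\rangle+3\eta$$

for every $j$, and averaging gives (i).

For (ii), take the point $u'\in E_{m_j}$ associated with $u$. If $k\le j$, then $m_k\le m_j$, and so $|\langle z_k,u'-u\rangle|\le3\eta$. If $k>j$, then (3) gives

$$|\langle z_k,u'\rangle-\langle z_j,u\rangle|\le|\langle z_k-z_j,u'\rangle|+3\eta\le4\eta .$$

Statement (iii) is contained in (3). Finally, in the Hilbert case,

$$|\langle z_k-z_j,z_j\rangle|\le|\langle z_k-z_j,f_{m_j}\rangle|+2\eta\le3\eta\qquad(j\le k).\qquad\square$$

### 2.1 Realization of stable sets

Consider the Hilbert space $\mathcal H=\bigoplus_{k=1}^nL_2(\mathbb R^{k-1})$, where $L_2(\mathbb R^0)=\mathbb R$. For $a\in\mathbb R^{n-1}$, let $w_k(a)$ be the indicator function of the cube $(a_1,\dots,a_{k-1})+[0,1]^{k-1}$, placed in the $k$th summand. In particular, $w_1=1$. Put

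$$z_k(a)=w_1+\dots+w_k(a),\qquad\Lambda_au=(\langle z_k(a),u\rangle)_{k=1}^n .$$

The unit vector $w_k(a)$ depends only on $a_1,\dots,a_{k-1}$, and is norm continuous in these variables. It tends weakly to $0$ when one of them tends to infinity.

Given a stable set $C\subset\mathbb R^n$, let $\Omega_C$ be the closed convex hull of the bounded set of vectors

$$u(c,b)=\sum_k(c_k-c_{k-1})w_k(b),\qquad c\in C,\ b\in\mathbb R^{n-1},$$

where $c_0=0$. The numbers $\theta_k=\langle w_k(a),w_k(b)\rangle=\prod_{i<k}(1-|a_i-b_i|)^+$ satisfy $1=\theta_1\ge\dots\ge\theta_n\ge\theta_{n+1}:=0$. Hence

$$\Lambda_au(c,b)=\sum_j(\theta_j-\theta_{j+1})\,\sigma_jc\in C .$$

Since $\Lambda_au(c,a)=c$, we have $\Lambda_a(\Omega_C)=C$ for every $a$.

**Theorem 2.3** *Let $C\subset\mathbb R^n$ be stable, and let $\Omega\subset\mathcal H$ be a bounded closed convex set with $\Lambda_a(\Omega)=C$ for every $a$. For each $\varepsilon>0$ there is a doubly continuous mapping $T:\Omega\to\mathcal H$, whose values are convex combinations of vectors $-z_k(a)$, such that*

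$$\operatorname{gap}(T,\Omega)\ge\rho(C)-n\varepsilon.$$

*Proof* Write $\rho=\rho(C)$, and note that $h(z_k(a))=r_k$ for all $a$. We define open subsets $\Omega=U_0\supset U_1\supset\dots\supset U_n$ of $\Omega_w$ by induction. Suppose that weakly continuous functions $a_1,\dots,a_{k-1}$ are defined on $U_{k-1}$, and abbreviate $w_k=w_k(a(x))$ and $z_k=z_k(a(x))$. Then

$$\delta_k(x)=\rho-(k-1)\varepsilon-r_k+\langle z_k,x\rangle$$

is weakly continuous on $U_{k-1}$. Put $U_k=\{x\in U_{k-1}:\delta_k(x)>0\}$, and $a_k=1/\delta_k$ on $U_k$.

The set $U_n$ is empty. Indeed, for $x\in U_n$ the vector $c=\Lambda_{a(x)}x\in C$ would satisfy $r_k-c_k<\rho$ for all $k$. Also, for $1\le k<n$,

$$\delta_{k+1}(x)\le\delta_k(x)+\langle w_{k+1},x\rangle-\varepsilon\qquad(x\in U_k).\tag{4}$$

For $1\le k<n$ and $x\in U_k$, define

$$\lambda_k(x)=\min\Big\{1,\frac{\delta_k(x)+|\langle w_{k+1},x\rangle|}{\varepsilon}\Big\},\qquad S_k(x)=\lambda_k(x)w_{k+1}.$$

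Let $S_k=0$ outside $U_k$, and put $S=w_1+S_1+\dots+S_{n-1}$ and $T=-S$.

On $U_k$ the mapping $S_k$ is weak-to-norm continuous. To check continuity elsewhere we may use sequences, since $\Omega_w$ is metrizable. Let $x\in U_{i-1}\setminus U_i$ with $i\le k$, and let $x_m\in U_k$ tend weakly to $x$. Then $0<\delta_i(x_m)\to\delta_i(x)\le0$, so $a_i(x_m)\to\infty$. Therefore $w_l(a(x_m))\to0$ weakly for $i<l\le k+1$, and $S_k(x_m)\to0$ weakly. If $x_m\to x$ in norm, then also $\langle w_l(a(x_m)),x_m\rangle\to0$ for these $l$. By (4), $\delta_k(x_m)\to0$, and hence $\lambda_k(x_m)\to0$. Thus $T$ is doubly continuous.

If $x\notin U_1$, then $S(x)=z_1$ and $h(S(x))-\langle S(x),x\rangle=\rho-\delta_1(x)\ge\rho$.

Now let $x\in U_k\setminus U_{k+1}$, where $1\le k<n$. By (4), $\lambda_i=1$ on $U_{i+1}$, and so

$$S(x)=(1-\lambda_k(x))z_k+\lambda_k(x)z_{k+1}.$$

If $\lambda_k(x)=1$, then

$$h(S(x))-\langle S(x),x\rangle=\rho-k\varepsilon-\delta_{k+1}(x)\ge\rho-k\varepsilon .$$

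Suppose that $\lambda_k(x)<1$. Some $c\in C$ has $c_k=c_{k+1}=r_k$, so $h(S(x))\ge r_k$. Consequently,

$$h(S(x))-\langle S(x),x\rangle\ge\rho-(k-1)\varepsilon-\delta_k(x)-|\langle w_{k+1},x\rangle|>\rho-k\varepsilon.\qquad\square$$

An equivalent renorming of $\mathcal H$ changes neither the gap nor double continuity. We use this freedom in the following examples. In the first three, π is uniform, $\phi_j=(n-j+1)/n$, and $\bar c=\frac1n\sum_kc_k$. The notation $[s,t]_j$ stands for the vector whose $k$th entry is $s$ for $k<j$ and $t$ for $k\ge j$.

*Example 2.1* The set

$$C=\{c:-1\le c_1\le\dots\le c_n\le c_1+1,\ \bar c\le0\}$$

is stable and contains $[-\phi_j,1-\phi_j]_j$. Hence $\rho(C)\ge\frac1n\sum_j(1-\phi_j)$, which tends to $1/2$ as $n\to\infty$. Take $\Omega=\Omega_C$, and give $\mathcal H$ the equivalent norm

$$N(u)=\max\Big\{\sup_{k,a}|\langle z_k(a),u\rangle|,\ \eta\|u\|\Big\},\tag{5}$$

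where $\eta>0$ is so small that $\eta\|u-v\|\le1$ for $u,v\in\Omega$. Each $z_k(a)$ has dual norm at most $1$. On Ω we have $0\le\langle z_k(a)-w_1,u\rangle\le1$. Cutting Ω into finitely many thin slices by means of $w_1$, we see that $\alpha(\Omega)\le1$.

*Example 2.2* The set

$$C=\{c:0\le c_1\le\dots\le c_n\le1,\ \bar c\le1/e\}$$

is stable and contains $[0,g(\phi_j)]_j$, where $g(s)=\min\{1,1/(es)\}$. Hence

$$\rho(C)\ge\frac1n\sum_jg(\phi_j)-\frac1e\longrightarrow\frac1e .$$

In the norm (5), the set $\Omega=\Omega_C$ has diameter at most $1$, and each $z_k(a)$ has dual norm at most $1$.

*Example 2.3* Let $H=\kappa/(2-\kappa)$ and $g(s)=\min\{1,H(2/s-1)\}$. The set

$$C=\{c\in[-1,1]^n:|\overline{\sigma_jc}|\le H\text{ for all }j\}$$

is stable and symmetric, and contains $[-H,g(\phi_j)]_j$. Equality holds in (2) with $D=1$, so

$$\rho(C)\ge\frac1n\sum_jg(\phi_j)-H\longrightarrow\kappa .$$

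For large $R$, the set $\Omega=\{u:\|u\|\le R,\ \Lambda_au\in C\text{ for all }a\}$ contains $\Omega_C$, and so Theorem 2.3 applies to it. Since $C\supset[-H,H]^n$, this Ω is the unit ball of an equivalent norm. In that norm, $z_k(a)$ has dual norm $r_k\le1$.

*Example 2.4* For $n\ge2$, let $s_j=\frac23\cdot\frac{j-1}{n-1}$ for $j\le n$, $s_{n+1}=1$, and $\pi_j=s_{j+1}-s_j$. For $2\le i\le n$, let $\tau_i=(3s_i/2)^4-(3s_{i-1}/2)^4$; these numbers add up to $1$. Then

$$Q_j:=\sum_{i=2}^j\tau_is_i^2\ge\int_0^{s_j}s^2\,d(3s/2)^4=\frac{27}8s_j^6 .$$

Consider the stable set

$$C=\Big\{c:-1\le c_1\le\dots\le c_n,\ \sum_k\pi_kc_k\le0,\ \sum_{i=2}^n\frac{(c_i-c_{i-1})^2}{\tau_i}\le1\Big\}.$$

It contains $0$. For $j\ge2$, define $c$ by $\sum_k\pi_kc_k=0$, $c=\sigma_jc$, and $c_i-c_{i-1}=\tau_is_i/\sqrt{Q_j}$ for $2\le i\le j$. The Cauchy–Schwarz inequality gives $c_n-c_1\le1$, so $c\in C$. Moreover, $c_j=\sum_{i=2}^js_i(c_i-c_{i-1})=\sqrt{Q_j}$. Therefore

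$$\rho(C)\ge\sqrt{\frac{27}8}\sum_j\pi_js_j^3\longrightarrow\sqrt{\frac{27}8}\cdot\frac4{27}=\sqrt{\frac2{27}} .$$

Give $\mathcal H$ the Hilbert norm $(\sum_k\|u_k\|^2/\tau_k)^{1/2}$, where $\tau_1>0$ is arbitrarily small. Each $z_k(a)$ has dual norm at most $\sqrt{1+\tau_1}$. The set $\Omega_C$ lies within distance $1$ of the segment joining $-w_1$ to $0$, and so $\chi(\Omega_C)\le1$.

## 3 Approximate solvability of GVI

We can now state the main result.

**Theorem 3.1** *Let Ω be a nonempty weakly compact convex subset of a Banach space $X$, and let $T$ be admissible on Ω.*

(a) $\operatorname{gap}(T,\Omega)\le\frac12\,\|T\|\,\alpha(\Omega)$.

(b) $\operatorname{gap}(T,\Omega)\le\frac1e\,\|T\|\operatorname{diam}\Omega$.

(c) *If $\Omega=-\Omega$, then* $\operatorname{gap}(T,\Omega)\le\frac\kappa2\,\|T\|\operatorname{diam}\Omega$. *In particular, the gap is at most $\kappa\|T\|$ on the unit ball of a reflexive space.*

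(d) *If $X$ is a Hilbert space, then* $\operatorname{gap}(T,\Omega)\le\sqrt{2/27}\,\|T\|\,\chi(\Omega)$.

*Each statement becomes false with any smaller constant, even for single valued doubly continuous mappings on spaces isomorphic to $\ell_2$. In (c) this is so even for unit balls.*

Three comments place this theorem in context.

1. The hypotheses are those of [3, Theorem 3.2] with condition (1) removed. No monotonicity or norm continuity is assumed.
2. Solving the problem on the convex hull of a finite net of Ω gives only the bound $\|T\|\alpha(\Omega)$. Part (a) halves this bound, and no further improvement holds in general.
3. The constants are optimal over the stated classes of spaces and sets. A particular set may have a smaller constant, as Theorem 3.2 shows.

The following lemma reduces the proof to separable spaces.

**Lemma 3.1** *Let $T$ be admissible on Ω, and suppose that $\max_{u\in\Omega}\langle y,x-u\rangle>\gamma$ for every $(x,y)\in\mathcal G_T$. Then every separable subspace of $X$ lies in a closed separable subspace $Y$, meeting Ω, such that*

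$$\max_{u\in\Omega\cap Y}\langle y,x-u\rangle>\gamma\quad\text{whenever }x\in\Omega\cap Y,\ y\in T(x).$$

*The mapping $T_Y(x)=\{y|_Y:y\in T(x)\}$ is admissible on $\Omega\cap Y$, and $\|T_Y\|\le\|T\|$.*

*Proof* For a nonempty finite set $E\subset\Omega$, let $O_E$ consist of $X\setminus\Omega$ and of those $x\in\Omega$ for which $\max_{u\in E}\langle y,x-u\rangle>\gamma$ for all $y\in T(x)$. The sets $O_E$ cover $X$, because each $T(x)$ is weak-star compact.

They are also norm open. Indeed, let $x_m\notin O_E$ tend to $x$ in norm, and choose $y_m\in T(x_m)$ with $\max_{u\in E}\langle y_m,x_m-u\rangle\le\gamma$. A weak-star cluster point of the bounded sequence $(y_m)$ lies in $T(x)$ and shows that $x\notin O_E$.

Metric spaces are paracompact [13], so this cover has a locally finite open refinement $\mathcal V$. For $V\in\mathcal V$, choose $E(V)$ with $V\subset O_{E(V)}$. A separable set meets only countably many members of $\mathcal V$. Let $Y_1$ be spanned by the given subspace and a point of Ω. Let $Y_{m+1}$ be spanned by $Y_m$ and the sets $E(V)$ with $V\cap Y_m\neq\emptyset$, and let $Y$ be the closure of $\bigcup_mY_m$. Then $Y$ is separable. Any $x\in\Omega\cap Y$ lies in some $V\in\mathcal V$. This $V$ meets some $Y_m$, and so $E(V)\subset\Omega\cap Y$. This proves the inequality.

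Finally, the graph of $T_Y$ is a continuous image of a compact subset of $\mathcal G_T$, and is therefore closed. □

*Proof of Theorem 3.1.* The optimality assertions follow from Theorem 2.3 and Examples 2.1–2.4, on taking $n$ large, and then ε and $\tau_1$ small.

For the inequalities, we may assume that $\|T\|\le1$. Passing to $\Omega\cap Y$ preserves symmetry and does not increase α or the diameter. In a Hilbert space it does not increase χ either, since the centres of the balls can be projected onto $Y$. Applying Lemma 3.1 to each $\gamma<\operatorname{gap}(T,\Omega)$, we may thus assume that $X$ is separable.

Apply Theorem 2.2 to a partition into cells of diameter at most $\alpha(\Omega)+\varepsilon$, and put

$$C=\operatorname{co}\bigcup_j\sigma_j\Lambda(\Omega).$$

This set is stable, and (ii) gives

$$\Lambda(\Omega)\subset C\subset\Lambda(\Omega)+[-\varepsilon,\varepsilon]^n .$$

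Hence (i) yields $\operatorname{gap}(T,\Omega)\le\rho(C)+2\varepsilon$.

For $k>j$ and $u\in\Omega$, the point $u'$ in (ii) gives

$$|\langle z_k-z_j,u\rangle|\le|\langle z_k,u-u'\rangle|+\varepsilon\le\alpha(\Omega)+2\varepsilon .$$

The bound $|c_k-c_j|\le\alpha(\Omega)+2\varepsilon$ is preserved by stopping and by convex combinations, so it holds on $C$. Next, the last coordinate maps $C$ onto an interval $I$ of length at most $\operatorname{diam}\Omega+2\varepsilon$. Since $c_j=(\sigma_jc)_n$, we have $C\subset I^n$. If Ω is symmetric, then so are $C$ and $I$. Theorem 2.1 now gives (a), (b) and (c) as $\varepsilon\to0$.

To prove (d), let $\beta>\chi(\Omega)$, and apply Theorem 2.2 with a finite set $F$ such that the balls of radius β centred in $F$ cover Ω. Put

$$v_j=\sum_{k<j}\pi_k(z_j-z_k).$$

Apply (ii) to a maximizer $u$ of $z_j$. We obtain $u'\in\Omega$ with $\langle z_k,u'\rangle\ge h(z_j)-\varepsilon$ for all $k\ge j$. Together with (iii), this gives

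$$h(z_j)-h(\bar z)\le\sum_k\pi_k\big(h(z_j)-\langle z_k,u'\rangle\big)\le\langle v_j,u'\rangle+\varepsilon\le\beta\|v_j\|+2\varepsilon.\tag{6}$$

For $k\le l$, statement (iv) implies $\|z_l\|^2\ge2\langle z_k,z_l\rangle-\|z_k\|^2\ge\|z_k\|^2-2\varepsilon$. So the numbers $t_k=\max_{i\le k}\|z_i\|^2$ satisfy $|\langle z_k,z_l\rangle-t_{\min(k,l)}|\le3\varepsilon$ for all $k,l$. Put $\tau_i=t_i-t_{i-1}\ge0$ for $i\ge2$, and $s_i=\sum_{k<i}\pi_k$. Then $\sum_{i\ge2}\tau_i\le1$, and

$$\|v_j\|^2\le\sum_{k,l<j}\pi_k\pi_l\,(t_j-t_{\max(k,l)})+12\varepsilon=Q_j+12\varepsilon,\qquad Q_j:=\sum_{i=2}^j\tau_is_i^2 .\tag{7}$$

Let $\omega(s)=\min\{s,2/3\}^3$. Then $\int_0^1\omega=4/27$, and

$$s^2\int_s^1\frac{dt}{\omega(t)}\le\frac12\qquad(0<s\le1).$$

Indeed, the left side equals $1/2$ for $s\le2/3$, and equals $\frac{27}8s^2(1-s)$ for $s\ge2/3$. Let $Q$ be the step function equal to $Q_j$ on $[s_j,s_{j+1})$. The Cauchy–Schwarz inequality gives

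$$\Big(\sum_j\pi_j\sqrt{Q_j}\Big)^2=\Big(\int_0^1\sqrt Q\Big)^2\le\frac4{27}\int_0^1\frac Q\omega=\frac4{27}\sum_{i\ge2}\tau_is_i^2\int_{s_i}^1\frac{dt}{\omega(t)}\le\frac2{27}.$$

Combining this with (i), (6) and (7), we obtain

$$\operatorname{gap}(T,\Omega)\le\beta\big(\sqrt{2/27}+\sqrt{12\varepsilon}\big)+3\varepsilon .$$

It remains to let $\varepsilon\to0$ and $\beta\to\chi(\Omega)$. □

We turn to two particular sets for which both the error bound and its optimality are attained. The second is the truncated cone through which complementarity problems on the positive cone of $\ell_p$ are studied in the approach of [2,3]. The extremal mapping below is a shift of the type introduced by Kakutani [11], with a variable gain.

**Theorem 3.2** *Let $1<p<\infty$, $q=p/(p-1)$ and*

$$\gamma_p=\frac1p\exp\Big(\frac{1-q^p}q\Big).$$

*Let Ω be the closed unit ball of $\ell_p$, or the set of its nonnegative elements. Then every admissible $T$ on Ω has a pair $(x,y)\in\mathcal G_T$ with*

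$$\langle y,u-x\rangle\ge-\gamma_p\|T\|\quad\text{for all }u\in\Omega .$$

*There is a doubly continuous $T:\Omega\to\ell_q$ with $\|T\|=1$ and $\operatorname{gap}(T,\Omega)=\gamma_p$.*

*Proof* Put $b=p\gamma_p\in(0,1)$, so that $\ln b=1/q-q^{p-1}$. Let

$$\mu(t)=\frac1q\max\{t,b^q\}^{-1/p}\qquad(0\le t\le1).$$

Then $\int_0^1\mu^p=q^{-p}(1-q\ln b)=1$. The function $t^{1/q}-\int_0^t\mu$ increases on $[0,b^q]$ and equals $b/p=\gamma_p$ on $[b^q,1]$.

For $z$ in the closed unit ball $L$ of $\ell_q$, put $t_n=\sum_{i\le n}|z_i|^q$ for $n\ge0$, and define

$$\Phi(z)_n=\operatorname{sgn}(z_n)\Big(\int_{t_{n-1}}^{t_n}\mu^p\Big)^{1/p}.$$

Then $\|\Phi(z)\|_p\le1$. Each coordinate of Φ is a continuous function of finitely many coordinates of $z$, so Φ is weak-to-weak continuous. Hölder's inequality gives $z_n\Phi(z)_n\ge\int_{t_{n-1}}^{t_n}\mu$, and hence

$$\langle z,\Phi(z)\rangle\ge\|z\|_q-\gamma_p .$$

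Assume that $\|T\|\le1$. If Ω is the ball, take a fixed point $z\in-T(\Phi(z))$ in $L$. The pair $(\Phi(z),-z)$ has the required property. For the positive part of the ball, use $\Phi(z^+)$ in place of $\Phi(z)$. In that case $h(z)=\|z^+\|_q$ and $\langle z,\Phi(z^+)\rangle=\langle z^+,\Phi(z^+)\rangle$, and the same conclusion follows.

To construct the extremal mapping, let

$$R(s)=\max\{b,\exp(q^{p-1}(s-1))\}\qquad(0\le s\le1).$$

For $x\in\Omega$ and $n\ge0$, put $R_n=R(\sum_{i\le n}|x_i|^p)$; thus $R_0=b$. Define

$$S(x)_1=b,\qquad S(x)_{n+1}=(R_n^q-R_{n-1}^q)^{1/q}\quad(n\ge1).$$

Then $S(x)\ge0$ and $h(S(x))=\|S(x)\|_q=R(\|x\|_p^p)\le1$, with equality on the unit sphere. As before, $S$ is weak-to-weak continuous. Since $\|S(x)\|_q$ is a norm continuous function of $x$ and $\ell_q$ is uniformly convex, $S$ is also norm-to-norm continuous.

Write $\Delta_n=R_n-R_{n-1}\ge0$. Young's inequality, with the weight $q^{p-1}R_{n-1}$, gives

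$$|x_n|\,S(x)_n\le\frac1p\,q^{p-1}R_{n-1}|x_n|^p+\frac1{q^2}R_{n-1}^{1-q}S(x)_n^q.\tag{8}$$

Let $n\ge2$ and $S(x)_n>0$. Then $R_{n-1}>b$, so

$$q^{p-1}|x_n|^p=\ln(R_n/R_{n-1})\le\Delta_n/R_{n-1}.$$

Also $S(x)_n^q\le qR_{n-1}^{q-1}\Delta_{n-1}$. Thus (8) yields

$$|x_n|\,S(x)_n\le\frac{\Delta_n}p+\frac{\Delta_{n-1}}q\qquad(n\ge2),$$

and this is trivially true when $S(x)_n=0$.

For $n=1$, we have $q^{p-1}(|x_1|^p-1)\le\ln R_1\le\ln b+\Delta_1/b$, that is, $q^{p-1}|x_1|^p\le1/q+\Delta_1/b$. So (8) yields

$$|x_1|\,S(x)_1\le\frac{\Delta_1}p+\frac b{pq}+\frac b{q^2}=\frac{\Delta_1}p+\frac bq .$$

Adding these inequalities, we find

$$\langle S(x),x\rangle\le\frac bq+\sum_{n\ge1}\Delta_n=\|S(x)\|_q-\frac bp .$$

Hence $T=-S$ has gap at least $\gamma_p$. By the first part of the proof, its gap equals $\gamma_p$. □

**Corollary 3.1** *Let $B$ be the closed unit ball of an infinite dimensional Hilbert space. Every admissible $T$ on $B$ has a pair $(x,y)\in\mathcal G_T$ with*

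$$\langle y,u-x\rangle\ge-\tfrac12e^{-3/2}\,\|T\|\quad\text{for all }u\in B .$$

*There is a doubly continuous $T$ with $\|T\|=1$ and $\operatorname{gap}(T,B)=\frac12e^{-3/2}=0.1115\ldots$*

*Proof* We have $\gamma_2=\frac12e^{-3/2}$. If the first assertion failed, then by Lemma 3.1 it would fail in a subspace isometric to $\ell_2$, contrary to Theorem 3.2. For the second, compose the extremal mapping on $\ell_2$ with the orthogonal projection onto such a subspace. □

**Corollary 3.2** *The constant in Corollary 3.1 cannot be lowered for single valued mappings that are both weak-to-weak continuous and Lipschitz, when the Lipschitz constant is not prescribed.*

*Proof* It suffices to work in $\ell_2$. Put $s_n=\sum_{i\le n}x_i^2$. The extremal mapping satisfies

$$S(x)_{n+1}=\Big(\int_{s_{n-1}}^{s_n}\lambda^2\Big)^{1/2},\qquad\lambda=\sqrt{(R^2)'}\in L_2(0,1).$$

Replace λ by a Lipschitz function $\tilde\lambda$ with $\|\tilde\lambda\|_2\le\|\lambda\|_2$ and $\|\tilde\lambda-\lambda\|_2\le\varepsilon$, and keep the first coordinate. The resulting mapping $\tilde S$ is weak-to-weak continuous, and satisfies $\|\tilde S(x)\|\le1$ and $\|\tilde S(x)-S(x)\|\le\varepsilon$. So $\operatorname{gap}(-\tilde S,B)\ge\gamma_2-2\varepsilon$. Moreover,

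$$\tilde S(x)_{n+1}=|x_n|\Big(\int_0^1\tilde\lambda\big((1-t)s_{n-1}+ts_n\big)^2\,dt\Big)^{1/2}.$$

The second factor is bounded and Lipschitz on $B$, uniformly in $n$. Hence $\tilde S$ is Lipschitz. □
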